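# Dimensionality Reduction Can Be Perfect Off a Thin Set: Two Bounds on Its Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Lui, Ding, Huang and McCann showed that a dimensionality reduction (DR) map from $n$ to $m<n$ dimensions cannot have perfect precision and perfect recall throughout an open set. We study how small the set of imperfect queries can be. Its least Hausdorff dimension is $n-\lceil m/2\rceil$ for measurable maps and $n-\lfloor m/2\rfloor$ for continuous maps. For $\alpha$-Hölder maps there is a transition at $\alpha=1/2$. The best codimension is $m/2-O_\alpha(\log m)$ below this exponent and $(1-\alpha)m-\Theta_\alpha(\log m)$ above it. We also find the exact codimension for every $\alpha$ when $m\le5$, and for every $m$ when $\alpha$ is near $1$. The main construction keeps a growing polyhedron displaceable from itself by counting sign changes in its secants.

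## 1 Introduction

A retrieval system stores features $f(x)\in\mathbb R^m$ of data with intrinsic dimension $n>m$. The items relevant to a query $x$ form a ball $U$ around $x$. The system returns $f^{-1}(V)$, where $V$ is a ball around $f(x)$. Lui et al. [1] defined perfect precision and perfect recall at a query in this model. Their Theorem 1 says that the queries at which one of the two fails are dense.

A dense set may be countable or may have full volume, and these cases mean very different things for retrieval. We therefore ask how far that theorem can be strengthened. The answer depends on the modulus of continuity of $f$, whose relation to recall is raised at the end of [1]. A Hölder bound $|f(x)-f(x')|\le K|x-x'|^\alpha$ is a uniform recall guarantee: nothing relevant is missed once $r_V\ge Kr_U^\alpha$.

We prove a lower bound on the dimension of the imperfect set and construct maps that meet or nearly meet it. Roughly, each output coordinate reduces that dimension by $\min\{1/2,1-\alpha\}$. For $\alpha>1/2$, logarithmically many coordinates are wasted, and this loss is necessary. In the plane the least dimension is exactly $n-1+\alpha$. Thus a planar map of any Hölder exponent below one can be perfect at almost every query, while a Lipschitz map cannot.

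The lower bound is a degree argument. We build a product of umbrellas, each a cube with a segment attached, on which a small imperfect set would force a degree to be both odd and zero.

For the constructions we repeatedly push part of the image away from the rest. Pushing in generic directions creates crossings that later small perturbations cannot remove, and it reaches only codimension about $m(1-\alpha)/(2-\alpha)$. To do better, we choose the directions so that a version of Descartes' rule of signs excludes the harmful crossings.

### 1.1 Notations

Throughout, $n>m\ge1$ and $X=[0,1]^n$. Our statements are invariant under bi-Lipschitz changes of the domain, so they also hold on the ball used in [1]. We write $\mathcal H^s$, $\mathcal H^s_\infty$ and $\dim_H$ for Hausdorff measure, content and dimension. The Hölder norm is $\|\cdot\|_\alpha$. For $\alpha=0$, Hölder means continuous and the norm is the uniform norm.

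Polyhedra are compact, and negative dimension means empty. PL means piecewise linear. The rank of a PL map on a region is the largest rank of its affine pieces there. We put $t_+=\max\{t,0\}$.

## 2 Perfect precision and recall

### 2.1 The imperfect set

**Definition 1 (Perfect Queries, after [1]).** Let $f:X\to\mathbb R^m$ be measurable, $U=B_{r_U}(x)\cap X$ and $V=B_{r_V}(f(x))$. Put
$$\mathrm{Precision}=\frac{\mathrm{Vol}_n(f^{-1}(V)\cap U)}{\mathrm{Vol}_n(f^{-1}(V))},\qquad \mathrm{Recall}=\frac{\mathrm{Vol}_n(f^{-1}(V)\cap U)}{\mathrm{Vol}_n(U)}.$$
Precision is *perfect* at $x$ if for every $r_U$ some $r_V$ gives precision one. Recall is *perfect* at $x$ if for every $r_V$ some $r_U$ gives recall one. The *imperfect set* $I(f)$ consists of the queries at which either property fails.

**Proposition 1.** *The restriction of $f$ to $X\setminus I(f)$ is continuous and injective. If $f$ is continuous, then*
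$$I(f)=\{x: f^{-1}(f(x))\neq\{x\}\}.$$

**Theorem 1 (Size of the Imperfect Set).** *The minimum of $\dim_H I(f)$ is $n-\lceil m/2\rceil$ over measurable maps $X\to\mathbb R^m$, and $n-\lfloor m/2\rfloor$ over continuous maps.*

Theorem 1 is close to classical embedding theory. Our main results concern Hölder maps.

### 2.2 Hölder DR maps

Define the best codimension by
$$\kappa=\kappa(n,m,\alpha)=n-\inf\{\dim_H I(f): f:X\to\mathbb R^m\text{ is }\alpha\text{-Hölder}\}.$$

**Theorem 2 (Hölder Tradeoff, Asymptotic Form).** *Fix $0<\alpha<1$. As $m\to\infty$, uniformly in $n>m$,*
$$\kappa=\begin{cases} m/2-O_\alpha(\log m),&\alpha<1/2,\\ (1-\alpha)m-\Theta_\alpha(\log m),&\alpha>1/2.\end{cases}$$
*At $\alpha=1/2$, the difference $m/2-\kappa$ is $\Omega(\log m)$ and $O(\sqrt m)$.*

**Theorem 3 (Hölder Tradeoff, Exact Form).** *Let $0\le\alpha\le1$. If $m\le5$ or $(m-2)(1-\alpha)\le2$, then the infimum is attained and*
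$$\kappa=\min\Big\{\lfloor m/2\rfloor,\ \operatorname{median}\big((m-2)(1-\alpha),\,1,\,(m-1)(1-\alpha)\big)\Big\}.$$

| $m$ | $\kappa$ as a function of $\alpha$ |
|---|---|
| 1 | $0$ |
| 2 | $1-\alpha$ |
| 3 | $\min\{1,2-2\alpha\}$ |
| 4 | $2-2\alpha$ on $[0,\frac12]$; $1$ on $[\frac12,\frac23]$; $3-3\alpha$ on $[\frac23,1]$ |
| 5 | $2$ on $[0,\frac13]$; $3-3\alpha$ on $[\frac13,\frac23]$; $1$ on $[\frac23,\frac34]$; $4-4\alpha$ on $[\frac34,1]$ |

**Remark 1.** For every $m\ge4$ the curve has an interior plateau at codimension one. On it, the recall guarantee can be strengthened at no cost in the dimension of the imperfect set. The plateau and the logarithmic loss in Theorem 2 come from the same obstruction.

## 3 Two bounds on the dimension

Theorems 2 and 3, and the continuous case of Theorem 1, follow from the bounds in this section. The deductions are in Appendix E.

### 3.1 Lower bound

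Put $b_0=0$ and, for $\alpha<1$, put $b_{i+1}=1+\lceil b_i/(1-\alpha)\rceil$.

**Theorem 4 (Imperfect Set Lower Bound).** *Let $f:X\to\mathbb R^m$ be $\alpha$-Hölder, with $0\le\alpha\le1$. Let $r\ge0$ be an integer with $b_r+r\le m$, and with $r=0$ if $\alpha=1$. Then*
$$\mathcal H^{n-c}(I(f))>0,\qquad c=\max\{b_r,\ (m-r-1)(1-\alpha)\}.$$

In particular, a Lipschitz map is imperfect on a set of positive volume. The theorem can be applied to each subcube, so its conclusion holds inside every open set.

The proof is in Appendix C. A small imperfect set forces $m-r$ Lipschitz functions of $f$ to behave like coordinates, in the sense of degree. We then gain the remaining $r$ dimensions by attaching $r$ segments, each along a lower-dimensional slice. The numbers $b_i$ count the coordinates used up by these slices.

### 3.2 Upper bound

**Proposition 2 (Generic Directions).** *Let $0\le\alpha<1$, and let $1\le J<m$ be an integer. There is an $\alpha$-Hölder map with $\dim_H I(f)\le n-\min\{m-J,\,J(1-\alpha)\}$.*

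**Theorem 5 (Imperfect Set Upper Bound).** *Let $0<\alpha<1$, $c>0$ and $J=\lceil c/(1-\alpha)\rceil$. Partition $\{0,\dots,J-1\}$ into $L$ intervals, called blocks, and let $j^+$ be the largest element of the block containing $j$. Suppose that*
$$\ell_j:=j+j^++L+3-m\ \le\ \frac{(j-c)_+}{\alpha}\qquad(0\le j<J).\tag{1}$$
*Then there is an $\alpha$-Hölder map $f:X\to\mathbb R^m$ with $\dim_H I(f)\le n-c$.*

Both results are proved in Appendix D. For Theorem 5 we sort the pieces of the image into $L$ classes by dimension, and we maintain a frame of $L$ vectors. A secant that lies in the span of the frame and ends in class $k$ must have at least $k$ sign changes, as counted in Appendix D.3. The first frame vector has none, so it moves the whole image off itself. After using that vector, we replace the frame vectors by sums of consecutive ones. Logarithmically many classes suffice when $\alpha\ne1/2$.

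## 4 Relation to dimension theory and almost injective maps

The closest constructions that we know are those of Bestvina and Walsh [2]; see also [3]. For $n>m\ge2$ they give proper surjections $\mathbb R^n\to\mathbb R^m$ with singleton fibers on a dense set. Alpert and Guth [4] construct maps whose small fibers cover most of a sphere, and Landweber, Lazar and Patel [5] study the union of the fibers of small diameter. We ask for singleton fibers outside a set of prescribed Hausdorff dimension, under a prescribed modulus of continuity. We know of no earlier sharp bounds for that problem.

Barański, Gutman and Śpiewak [6] study projections that are injective on a set of full measure. In their setting the output dimension exceeds the dimension of the measure, while here it is smaller.

Several of our ingredients are classical. The Baire category argument follows the pattern of Hurewicz's proof of the embedding theorem [7], and squeezing grid cubes toward a skeleton is a standard device. Umbrellas and products of triods are familiar obstructions to embedding; see [8] for the equivariant method and [9] for products of graphs. The effect of consecutive sums on sign changes is the simplest case of variation diminishing [10].

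## 5 Conclusions

We determined the least dimension of the imperfect set for measurable maps, for continuous maps, and for Hölder maps in the range of Theorem 3. For the remaining parameters we determined the leading term of its codimension, and also the order of the second term when $\alpha>1/2$. The exact formula in general remains open, as does the order of the second term for $0<\alpha\le1/2$. Our maps are obtained by Baire category, and we give no rate for the radius $r_V$ that achieves precision one at a perfect query.

## A Classical results

In the appendices, $|\cdot|$ is the maximum norm and degrees are taken at $0$. Besides the Borsuk–Ulam theorem and the basic properties of degree, we use the following facts.

**(A1)** The points of $\mathbb R^n$ with at most $k-1$ rational coordinates form a space of topological dimension at most $k-1$. Every separable metric space of dimension at most $k-1$ embeds in $\mathbb R^{2k-1}$ [7].

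**(A2)** The $k$-skeleton of the $(2k+2)$-simplex embeds linearly in $\mathbb R^{2k+1}$ but does not embed topologically in $\mathbb R^{2k}$ (van Kampen–Flores [8]).

**(A3)** Let $E,E'$ be Euclidean spaces of equal dimension, with linear involutions whose fixed subspaces have equal dimension. Let $F$ be a continuous equivariant map from an invariant convex body in $E$ to $E'$, with no zero on the boundary. Then $\deg F$ is congruent modulo $2$ to the degree of its restriction between the fixed sets [11, Chapter II].

**(A4)** If a semialgebraic set of dimension $d$ is mapped semialgebraically to $\mathbb R^q$, almost every fiber has dimension at most $d-q$ [12].

## B Perfect queries and generic slices

*Proof of Proposition 1.* Suppose that $f(x')=f(x)$, that $x'\ne x$, and that recall is perfect at $x'$. For every ball $V$ around $f(x)$, the set $f^{-1}(V)$ contains almost all of a neighborhood of $x'$. Hence precision is not perfect at $x$. This proves injectivity off $I(f)$.

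Let $x\notin I(f)$ and fix $V$. Choose an open $U$ such that $f\in V$ almost everywhere on $U$. If $x'\in U\setminus I(f)$, perfect recall at $x'$ gives $f(x')\in\overline V$. This proves continuity off $I(f)$.

A continuous map has perfect recall everywhere, so every point of a nonsingleton fiber is imperfect by the first paragraph. If the fiber of $x$ is a singleton, compactness gives $f^{-1}(V)\subset U$ for all small $V$. ∎

**Lemma 1 (Generic Slices).** *Suppose that $\mathcal H^{n-c}(I(f))=0$, and let $T\subset\mathbb R^n$ be a polyhedron.*

1. *If $\dim T\le c$, almost every translate of $T$ misses $I(f)$.*
2. *Let $f$ be $\alpha$-Hölder and $\varphi:\mathbb R^m\to\mathbb R^q$ Lipschitz. If $\dim T\le c+\alpha q$, then for almost every $(v,t)\in\mathbb R^n\times\mathbb R^q$, no $x\in I(f)\cap(T+v)$ satisfies $\varphi f(x)=t$.*

*Proof.* Cover $I(f)$ by balls of radii $d_i\le1$ with $\sum d_i^{n-c}$ arbitrarily small. The vectors $v$ for which $T+v$ meets the $i$th ball have volume $O(d_i^{n-\dim T})$. The image of that ball under $\varphi f$ has volume $O(d_i^{\alpha q})$. So the exceptional pairs have outer measure $O(\sum d_i^{n-\dim T+\alpha q})$, which is arbitrarily small. The first statement is the case $q=0$, which uses no regularity of $f$. ∎

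## C Proof of Theorem 4

Put $J=m-r$, and suppose that $\mathcal H^{n-c}(I(f))=0$. We have $(J-1)(1-\alpha)\le c$ and $b_r\le\min\{c,J\}$. A *$j$-box* is a $j$-dimensional box in the interior of $X$, parallel to the first $j$ axes. We write $(x,h)$ for the point $x+he_{j+1}$ above it.

### C.1 Coordinates of odd degree

**Lemma 2.** *There are a $J$-box $R$ and a Lipschitz map $\varphi:\mathbb R^m\to\mathbb R^J$ such that $\varphi f$ has no zero on $\partial R$ and has odd degree on $R$.*

*Proof.* We induct on the dimension, starting with a point, where the degree is $1$. Suppose that $(R,\varphi)$ has been found in dimension $j<J$. Since $j\le c+\alpha j$, Lemma 1 lets us translate $R$ and $\varphi$ slightly so that the nonempty compact set $Z=\{x\in R:\varphi f(x)=0\}$ misses $I(f)$. The degree is unchanged.

Choose $\eta>0$ so small that $R'=R\times[0,\eta]$ is a $(j+1)$-box and $\varphi f\ne0$ on $\partial R\times[0,\eta]$. Points of $Z$ have singleton fibers, so $f(Z)$ and $f(R\times\{\eta\})$ are at some distance $2\rho>0$. Put $\psi(y)=\operatorname{dist}(y,f(Z))-\rho$.

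At zeros of $\varphi f$, the function $\psi f$ is negative on the bottom face and positive on the top face. The linear homotopy from $(\varphi f,\psi f)$ to $(\varphi f,h-\eta/2)$ therefore has no zero on $\partial R'$. The latter map has the degree of $\varphi f$ on $R$, which is odd. ∎

### C.2 Attaching umbrellas

For $p\ge1$, the *umbrella* is
$$\Upsilon_p=([-1,1]^p\times\{0\})\cup(\{0\}\times[0,1])\subset\mathbb R^{p+1}.$$
Its *tip* is $(0,1)$. Define $\sigma_p:[-1,1]^{p+1}\to\Upsilon_p$ as follows. On the bottom and side faces put $\sigma_p(u,z)=(u,0)$. On the top face put
$$\sigma_p(u,1)=\big((2|u|-1)_+\,u,\ \min\{1,(2-4|u|)_+\}\big).$$
Extend by $\sigma_p(tw)=t\sigma_p(w)$ for $0\le t\le1$. This map is continuous, and each boundary point $w$ has one of two properties:

- **(U1)** The $\mathbb R^p$ components of $\sigma_p(w)$ and $\sigma_p(-w)$ differ by at least $1/4$.
- **(U2)** One of these two points is the tip, and the other has height zero.

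Indeed, (U1) holds when $|u|\ge1/4$ and (U2) holds otherwise.

**Lemma 3.** *Let $0\le i\le r$, $d=b_i+i$, $q=J-b_i$ and $D=[-1,1]^d$. There are a $(J+i)$-box $R$, a PL map $\Gamma:R\to\mathbb R^d$, a Lipschitz map $\varphi:\mathbb R^m\to\mathbb R^q$, and a continuous map $\tau:D\to\mathbb R^d$ with $\tau(0)=0$, such that:*

*(a) The map $(\Gamma,\varphi f)$ omits $\tau(D)\times\{0\}$ on $\partial R$ and has odd degree on $R$.*

*(b) The set $\Gamma^{-1}(\tau(D))$ lies in a polyhedron $\Sigma\subset R$ of dimension at most $J$.*

*(c) No $z\in\partial D$ and $x,x'\in R$ satisfy*
$$\Gamma(x)=\tau(z),\quad\Gamma(x')=\tau(-z),\quad f(x)=f(x'),\quad\varphi f(x)=0.$$

*Proof.* For $i=0$ this is Lemma 2, since $\partial D$ is empty. Assume the statement for some $i<r$. Put $p=b_{i+1}-b_i$ and split $\varphi=(\varphi_1,\varphi_2)$ into $p$ and $q-p$ components.

By compactness there is $\varepsilon>0$ with two properties. No $x\in\partial R$ has $\Gamma(x)\in\tau(D)$ and $|\varphi f(x)|\le2\varepsilon$. Also, (c) stays true when its last two equations are relaxed to $|f(x)-f(x')|\le\varepsilon$ and $|\varphi f(x)|\le2\varepsilon$.

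Choose a PL map $\Psi:R\to\mathbb R^p$ within $\varepsilon/20$ of $\varphi_1f$. By (A4) we may arrange that $\Sigma_0=\Sigma\cap\Psi^{-1}(0)$ has dimension at most $J-p$. Choose $\eta>0$ so small that $R'=R\times[-2\eta,2\eta]$ is a box on which $f$ and $\varphi f$ differ from their values at height zero by less than $\varepsilon/20$. Set
$$\Gamma'(x,h)=(\Gamma(x),\Psi(x)/\varepsilon,h/\eta),\qquad\varphi'=\varphi_2,\qquad\tau'=\tau\times\sigma_p.$$

*Property (a).* Suppose that $\Gamma'(x,h)$ lies in the image of $\tau'$ and $\varphi_2f(x,h)=0$. Then $0\le h\le\eta$, $\Gamma(x)\in\tau(D)$ and $|\varphi f(x)|\le2\varepsilon$. Hence $(x,h)\notin\partial R'$. After rescaling and permuting components, $(\Gamma',\varphi'f)$ is linearly homotopic to $(\Gamma(x),\varphi f(x),h)$ with no boundary zeros. Its degree is therefore odd.

*Property (b).* Take $\Sigma'=(\Sigma\times\{0\})\cup(\Sigma_0\times[0,\eta])$. Its dimension is at most $J$ because $p\ge1$.

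*Property (c).* Consider a solution with boundary parameter $(z,w)$ and points $(x,h),(x',h')$. If $z\in\partial D$, it contradicts the relaxed form of (c). If $w$ satisfies (U1), then $|\Psi(x)-\Psi(x')|\ge\varepsilon/4$. But $f(x,h)=f(x',h')$ bounds this difference by $\varepsilon/5$. By compactness, these two exclusions and property (a) survive small translations of $\varphi'$ and of $R'$, with $\Gamma'$ and $\Sigma'$ carried along.

In the remaining case (U2), the two points are distinct and one lies in $T=\Sigma_0\times\{\eta\}$. That point belongs to $I(f)$ and is a zero of $\varphi_2f$. The recursion for $b_i$ gives
$$(1-\alpha)p\ \ge\ (1-\alpha)+\alpha b_i\ \ge\ J-c-\alpha q.$$
Thus $\dim T\le J-p\le c+\alpha(q-p)$. By Lemma 1, arbitrarily small translations exclude this case too. ∎

### C.3 The degree contradiction

Apply Lemma 3 with $i=r$, so that $\dim R=d+q=m$. On $R\times R\times D$ define
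$$F(x,x',z)=\big(\Gamma(x)-\tau(z),\ \Gamma(x')-\tau(-z),\ f(x)-f(x'),\ \varphi f(x)+\varphi f(x')\big).$$
Source and target both have dimension $2m+d$. By (a) and (c), there is no zero on the boundary.

The map $F$ is equivariant for $(x,x',z)\mapsto(x',x,-z)$ and $(a,a',y,t)\mapsto(a',a,-y,t)$. Both fixed sets have dimension $m$, and between them $F$ restricts to $(\Gamma,2\varphi f)$. By (a) and (A3), $\deg F$ is odd.

Deform the last component linearly to $\varphi f(x)$. The zero set stays the same throughout, since $f(x)=f(x')$ at every zero. Next replace that component by a close PL approximation $\Theta(x)$. By (A4) we may assume that $T=\Sigma\cap\Theta^{-1}(0)$ has dimension at most $J-q=b_r\le c$.

By Lemma 1 there is an arbitrarily small $v$ such that $T+v$ misses $I(f)$. Since $n>m$, we can also require that $T+v$ misses $R$. Replace the third component by $f(x+v)-f(x')$. None of these changes alters the degree.

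A zero of the resulting map would have $x\in T$, $x'\in R$ and $f(x+v)=f(x')$. Then $x+v\ne x'$, so $x+v\in I(f)$, which is impossible. The degree is therefore zero, a contradiction. ∎

## D Proofs for Section 3.2

### D.1 Baire category and squeezing

Fix disjoint closed dyadic cubes $A,A'\subset X$ and a number $s>n-c$. The *collision set* of a continuous map $g$ is
$$C(g)=A\cap g^{-1}(g(A')).$$

**Lemma 4.** *Let $\mathcal F$ be a nonempty family of PL maps $X\to\mathbb R^m$. Suppose that for all $A,A',s$ as above and all $\varepsilon>0$, the maps $g\in\mathcal F$ with $\mathcal H^s_\infty(C(g))<\varepsilon$ are $\|\cdot\|_\alpha$-dense in $\mathcal F$. Then some $\alpha$-Hölder map satisfies $\dim_H I(f)\le n-c$.*

*Proof.* If $C(g)$ lies in an open set, so does the collision set of every uniformly close map. Hence $\mathcal H^s_\infty(C(g))<\varepsilon$ defines a dense open subset of the closure of $\mathcal F$ in $C^\alpha$. Baire's theorem gives an $f$ satisfying these conditions for all $A,A'$ and all rational $s,\varepsilon$. By Proposition 1, $I(f)$ is the countable union of its collision sets. ∎

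Fix $\beta\in(\alpha,1)$ with $s>n-c+n(\beta-\alpha)$. For small $\delta=2^{-k}$, put $\eta=\delta^{1/\beta}$. Consider the continuous function that fixes $\delta\mathbb Z$, is affine on the interval of length $\eta$ centered at each point of $\delta(\mathbb Z+\frac12)$, and is locally constant elsewhere. Let $S:X\to X$ apply this function in every coordinate. Let $E_j$ be the open set of points with at least $j$ coordinates at distance less than $\eta$ from $\delta(\mathbb Z+\frac12)$.

**Lemma 5 (Squeezing).** *Let $g$ be PL and $0\le j\le n$. As $\delta\to0$:*

1. *$\|g\circ S-g\|_\alpha\to0$, uniformly over $g$ with bounded Lipschitz constant. For small $\delta$, we have $S(C(g\circ S))\subset C(g)$.*
2. *The map $g\circ S$ has rank at most $j-1$ near every point outside $E_j$.*
3. *Let $Z$ be a fixed polyhedron with $\dim Z\le n-j+\ell$, where $0\le\ell\le j$ and $j-\alpha\ell\ge c$. Then*
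$$\mathcal H^s_\infty\big(E_j\cap\{\operatorname{dist}(\cdot,Z)<2\delta\}\big)\to0.$$

*Proof.* The difference $g\circ S-g$ has size $O(\delta)$ and Lipschitz constant $O(\delta/\eta)$. Its Hölder norm is thus $O(\delta\eta^{-\alpha})=O(\eta^{\beta-\alpha})$. The map $S$ preserves each closed grid cube of side $\delta$, so it preserves $A$ and $A'$ for small $\delta$. This proves (1).

Near a point outside $E_j$, at least $n-j+1$ coordinates of $S$ are constant. This proves (2).

The set in (3) meets $O(\delta^{-(n-j+\ell)})$ grid cubes. Within each, it is covered by $O((\delta/\eta)^{n-j})$ cubes of side $\eta$. Its content is therefore
$$O(\delta^{-\ell}\eta^{s-n+j})=O(\eta^{s-n+j-\beta\ell}).$$
The exponent is at least $s-n+c-n(\beta-\alpha)>0$. ∎

Taking $Z=X$ and $\ell=j=J$ shows that $\mathcal H^s_\infty(E_J)\to0$ whenever $J(1-\alpha)\ge c$.

### D.2 Proof of Proposition 2

Put $c=\min\{m-J,J(1-\alpha)\}$, and let $\mathcal F$ consist of the PL maps of rank at most $J$. Given $f\in\mathcal F$, take $\delta$ small and put $f_1=f\circ S$.

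Choose a PL function $\lambda$ equal to $1$ on $A\setminus E_J$. By Lemma 5(2), we can support it in an open set that misses $A'$ and on which $f_1$ has rank at most $J-1$. Then $g=f_1+\lambda v$ belongs to $\mathcal F$ for every $v\in\mathbb R^m$, and
$$C(g)\setminus E_J\subset\{x\in A:f_1(x)+v\in f_1(A')\}.$$
The pairs $(x,v)$ satisfying the condition on the right form a polyhedron of dimension at most $n+J$. By (A4), for almost every $v$ the right side has dimension at most $n+J-m<s$. Taking $\delta$ and then $v$ small verifies the hypothesis of Lemma 4. ∎

### D.3 A family of displaceable polyhedra

Assume the hypotheses of Theorem 5, and number the blocks in increasing order. Since $j<c/(1-\alpha)$ for $j<J$, inequality (1) gives $\ell_j\le j$. At $j=J-1$ this shows that $L\le J<m$.

For $a\in\mathbb R^L$, let $\operatorname{var}(a)$ be the number of sign changes in $(1,a_1,\dots,a_L)$, with zeros deleted. Each set $\{\operatorname{var}<k\}$ is a closed cone, and $\operatorname{var}(a)\ge\operatorname{var}(-a)-1$.

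Replacing a sequence by the sums of its consecutive terms cannot increase its number of sign changes. Indeed, inserting each sum between its two summands creates no sign change, and neither does deleting the original terms.

**Definition 2 (Scaffold).** A *scaffold* consists of polyhedra $Y_1,\dots,Y_L\subset\mathbb R^m$, with union $Y$, and an injective linear map $W:\mathbb R^L\to\mathbb R^m$. We require $\dim Y_k\le j^++1$ for $j$ in block $k$, and
$$a\ne0,\quad Wa\in Y_k-Y\quad\Longrightarrow\quad\operatorname{var}(a)\ge k.\tag{2}$$
Here $Y_k-Y$ is the set of differences. We call $Y$ the *support*.

For example, $Y_1=\dots=Y_L=\{0\}$ with any injective $W$ is a scaffold. Since $\operatorname{var}(e_1)=0$, the vector $v=We_1$ satisfies
$$tv\notin Y-Y\qquad(t>0).\tag{3}$$

**Lemma 6 (Attachment).** *Take a scaffold, a number $0\le j<J$, and a polyhedron $K\subset Y$ of dimension at most $j$. There is a polyhedron $B\subset K$ with $\dim B\le\ell_j-1$ such that, for every polyhedron $K'\subset K\setminus B$, the set $Y\cup(K'+[0,1]v)$ is the support of a scaffold.*

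*Proof.* Put $F=K+[0,1]v$ and define the injective map
$$W_0a=W(a_1,\ a_1+a_2,\ \dots,\ a_{L-1}+a_L).$$
We first show that, for every $l$,
$$a\ne0,\quad W_0a\in Y_l-(Y\cup F)\quad\Longrightarrow\quad\operatorname{var}(a)\ge l.\tag{4}$$
Write $W_0a=y'-y-tv$ with $y'\in Y_l$, $y\in Y$ and $t\ge0$. Then $y'-y=W\tilde a$, where
$$\tilde a=(t+a_1,\ a_1+a_2,\ \dots,\ a_{L-1}+a_L).$$
If $\tilde a=0$, then $a=(-t,t,-t,\dots)$ with $t>0$, so $\operatorname{var}(a)=L$. Otherwise (2) gives $\operatorname{var}(\tilde a)\ge l$. The consecutive sums of $(1,t,a)$ form the sequence $(1+t,\tilde a)$, so $\operatorname{var}(a)\ge\operatorname{var}(\tilde a)$. This proves (4).

The cone generated by a polyhedron is closed, being a finite union of finitely generated cones. Statement (4) says that $W_0$ maps the compact set $\{|a|=1,\ \operatorname{var}(a)<l\}$ outside such a cone. Hence (4) also holds for every $W'$ close to $W_0$.

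Let $k$ be the block of $j$, and put $G=F\cup Y_1\cup\dots\cup Y_k$. Then $\dim G\le j^++1$. Consider the tuples $(y,t,y',W')$ with $y\in K$, $t\in[0,1]$, $y'\in G$, $W'$ injective, and
$$y+tv-y'\in\operatorname{im}W'\setminus\{0\}.$$
Containing a given nonzero vector is a condition of codimension $m-L$ on $\operatorname{im}W'$. By (A4), we can fix $W'$ close to $W_0$ so that the corresponding triples $(y,t,y')$ form a set of dimension at most
$$(j+1)+(j^++1)-(m-L)=\ell_j-1.$$
Let $B$ be the closure of its projection to $K$. All conditions are now piecewise linear, so $B$ is a polyhedron of dimension at most $\ell_j-1$.

Put $F'=K'+[0,1]v$, replace $Y_k$ by $Y_k\cup F'$, and replace $W$ by $W'$. To check (2), suppose that $W'a=y'-y$ with $a\ne0$. If $y'$ lies in an old $Y_l$, then (4) gives $\operatorname{var}(a)\ge l$. If $y'\in F'$, the definition of $B$ shows that $y\notin G$. So $y\in Y_l$ for some $l>k$. Applying (4) to $-a$ gives $\operatorname{var}(-a)\ge k+1$, and hence $\operatorname{var}(a)\ge k$. ∎

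### D.4 Proof of Theorem 5

Let $\mathcal F$ consist of the PL maps whose image lies in the support of a scaffold. This family is nonempty and closed under precomposition with $S$. Open sets and interiors below are relative to $X$.

**Lemma 7 (Rank Reduction).** *Let $-1\le j<J$, let $f\in\mathcal F$, and let $O\subset X$ be open. Suppose that $f$ has rank at most $j$ near every point of $C(f)\setminus O$. For every $\varepsilon>0$ there is $g\in\mathcal F$ with*
$$\|g-f\|_\alpha<\varepsilon,\qquad\mathcal H^s_\infty(C(g)\setminus O)<\varepsilon.$$

*Proof.* If $C(f)\setminus O$ is empty, take $g=f$. This covers $j=-1$, and we proceed by induction.

Choose finite unions of closed dyadic cubes $P_0,P$ with
$$C(f)\setminus O\subset\operatorname{int}P_0,\qquad P_0\subset\operatorname{int}P,\qquad P\cap A'=\emptyset,$$
such that $f$ has rank at most $j$ on $P$. Apply Lemma 6 to $K=f(P)$ to obtain $B$.

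Triangulate $P$ so that $f$ is affine on each simplex. Let $P^*$ be the union of the closed $n$-simplices on which $f$ has rank at least $j-1$, and put $Z=P^*\cap f^{-1}(B)$. Then
$$\dim Z\le n-(j-1)+(\ell_j-1)=n-j+\ell_j.$$
If $\ell_j\le0$, then $B$ and $Z$ are empty. Otherwise (1) gives $j-\alpha\ell_j\ge c$, and Lemma 5(3) applies. In both cases the open set
$$O_\delta=E_j\cap\{\operatorname{dist}(\cdot,Z)<2\delta\}$$
has content tending to zero with $\delta$.

The compact set $H=\{x\in P_0\cap P^*:\operatorname{dist}(x,Z)\ge\delta\}$ misses $f^{-1}(B)$. Choose a PL function $\lambda\ge0$ that is positive on $H$ and supported in $\operatorname{int}P\setminus f^{-1}(B)$. Scale it so that its maximum and its Lipschitz constant are at most $\delta$. Set
$$g_0=f+\lambda v,\qquad g_1=g_0\circ S.$$
Lemma 6 with $K'=f(\operatorname{supp}\lambda)$ shows that $g_0,g_1\in\mathcal F$. Lemma 5(1) gives $\|g_1-f\|_\alpha\to0$. Since $\lambda$ vanishes on $A'$, statement (3) gives
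$$C(g_0)\subset C(f)\cap\{\lambda=0\}.$$

Now let $x\in C(g_1)\setminus(O\cup O_\delta)$. Then $Sx\in C(f)$ and $Sx\notin H$. The set $C(f)\setminus\operatorname{int}P_0$ is a compact subset of $O$, and $|Sx-x|\le\delta$. Hence $Sx\in P_0$ when $\delta$ is small. There are two cases.

- If $Sx\notin P^*$, then $f$ has rank at most $j-2$ near $Sx$. So $g_0$ has rank at most $j-1$ near $Sx$, and $g_1$ has rank at most $j-1$ near $x$.
- If $Sx\in P^*$, then $\operatorname{dist}(Sx,Z)<\delta$. Since $x\notin O_\delta$, we get $x\notin E_j$. By Lemma 5(2), $g_1$ again has rank at most $j-1$ near $x$.

When $j=0$, we have $P^*=P$ and $Z=\emptyset$, so there is no such $x$. In every case the induction hypothesis applies to $g_1$ and $O\cup O_\delta$. Apply it with tolerance $\varepsilon/2$, after choosing $\delta$ so that $\|g_1-f\|_\alpha$ and $\mathcal H^s_\infty(O_\delta)$ are both below $\varepsilon/2$. ∎

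Given any $f\in\mathcal F$, the map $f\circ S$ is close to $f$ and has rank at most $J-1$ near every point outside $E_J$. The content of $E_J$ tends to zero because $J(1-\alpha)\ge c$. Lemma 7, applied to $f\circ S$ with $j=J-1$ and $O=E_J$, verifies the hypothesis of Lemma 4. This proves Theorem 5. ∎

## E Proofs for Section 2

*Proof of Theorem 1.* For continuous maps, apply Theorem 4 with $\alpha=0$ and $r=\lfloor m/2\rfloor$. Then $b_r=r$ and $c=\lfloor m/2\rfloor$. Proposition 2 with $J=\lfloor m/2\rfloor$ attains this value when $m\ge2$. When $m=1$, every continuous map attains it.

For measurable maps put $k=\lceil m/2\rceil$. There is a $k$-dimensional polyhedron in $\mathbb R^{m+1}$ that does not embed in $\mathbb R^m$. For $m=2k$ this is (A2). For $m=2k-1$ take $(\Upsilon_1)^k$. The product of $k$ copies of $\sigma_1$ separates antipodal points of $\partial[-1,1]^{2k}$, so an embedding in $\mathbb R^{2k-1}$ would contradict the Borsuk–Ulam theorem.

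If $\mathcal H^{n-k}(I(f))=0$, Lemma 1 places a small copy of this polyhedron in $X\setminus I(f)$. By Proposition 1, $f$ embeds it in $\mathbb R^m$, which is impossible.

Conversely, let $G\subset X$ consist of the points with at most $k-1$ rational coordinates. By (A1) there is an embedding $f:G\to\mathbb R^m$. Extend it by zero. The set $X\setminus G$ lies in countably many $(n-k)$-planes, so it affects none of the volumes in Definition 1. Continuity of the embedding and of its inverse gives perfect recall and perfect precision on $G$. ∎

*Proof of Theorem 2.* Theorem 1 gives $\kappa\le m/2$. By induction, $b_i\le(3/(1-\alpha))^i$. For large $m$, take
$$r=\left\lfloor\frac{\log((1-\alpha)m/4)}{\log(3/(1-\alpha))}\right\rfloor.$$
Then $b_r\le(1-\alpha)m/4\le(1-\alpha)(m-r-1)$. Theorem 4 gives $\kappa\le(1-\alpha)m-\Omega_\alpha(\log m)$.

For the other direction, put $\mu=\min\{1/2,1-\alpha\}$ and $c=\mu M$, where $0<M\le m$ will be chosen. Let $j_*=c$ if $\alpha\le1/2$, and $j_*=M$ otherwise. Put $\gamma=\min\{2,|2-1/\alpha|\}$. For $0\le j\le c/(1-\alpha)$ we have
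$$M-2j+\frac{(j-c)_+}{\alpha}\ \ge\ \gamma|j-j_*|.$$
Indeed, for $\alpha\le1/2$ the left side equals $2(c-j)$ when $j\le c$, and $(1/\alpha-2)(j-c)$ when $j\ge c$. For $\alpha>1/2$ it is at least $(2-1/\alpha)(M-j)$. So (1) holds provided that
$$m\ \ge\ M+L+3+(j^+-j)-\gamma|j-j_*|\qquad(0\le j<J).\tag{5}$$

Suppose that $\alpha\ne1/2$. Make each integer with $|j-j_*|<1$ its own block. On each side of $j_*$, group the other integers by the value of $\lfloor\log_{1+\gamma}|j-j_*|\rfloor$. Then $L=O_\alpha(\log m)$ and $j^+-j\le\gamma|j-j_*|$. Hence (5) holds for some $M=m-O_\alpha(\log m)$.

For $\alpha=1/2$, use blocks of length $\lceil\sqrt m\rceil$, with one shorter block if needed. Then (5) holds for some $M=m-O(\sqrt m)$. In both cases Theorem 5 gives $\kappa\ge\mu M$. ∎

*Proof of Theorem 3.* If $m=1$ or $\alpha=1$, Theorem 4 with $r=0$ gives $\kappa=0$. Otherwise put $u=(m-1)(1-\alpha)$ and $w=(m-2)(1-\alpha)$. Theorem 4 with $r=0$ and $r=1$ gives
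$$\kappa\le\min\{u,\max\{1,w\}\}=\operatorname{median}(w,1,u),$$
and Theorem 1 gives $\kappa\le\lfloor m/2\rfloor$.

Proposition 2 with $J=m-1$ attains codimension $\min\{1,u\}$. For $m\ge3$, the choice $J=m-2$ attains $\min\{2,w\}$. If $w\le2$, the larger of these values is the median. The only remaining case is $m=5$ with $w>2$, where the second choice attains $2=\lfloor m/2\rfloor$. ∎
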